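# Which Neural Networks Are Congestion Games? From Wardrop Equilibrium to ∀∃ℝ-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vesseron, Redko and Laclau attach a non-atomic congestion game to a linear network with non-negative normalized weights. For fully connected layers at least as wide as the output, the minimizers of the loss are Wardrop equilibria of this game, and they ask whether the correspondence extends to other architectures. We determine how hard it is to tell. Deciding from the graph whether the global minima are equilibria on every data set is complete for $\forall\exists\mathbb R$, the second level of the real polynomial hierarchy, already with three classes and four hidden layers. With two classes the problem is $\Pi_2^p$-complete. For $C$ classes and a loss of degree $\beta$, the worst ratio of the optimal loss to the equilibrium cost is either infinite or at most $C^{\beta-1}$, and this bound is attained. Finally, deciding whether an equilibrium can always be reached without increasing the loss is PSPACE-hard. Even when it can, every such path may be exponentially long.

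## 1 Introduction

Translating a learning problem into a game is useful when the theorems about the game can be carried back. Non-atomic congestion games are attractive for this purpose, because their equilibria solve a convex program on any graph. Vesseron, Redko and Laclau [22] associate such a game with a deep neural network (DNN) whose weights are non-negative and normalized. Each input feature is a population of players, the weights route it to the outputs, and the loss is the social cost. Their first open problem asks whether the correspondence extends to other architectures, such as U-Nets. The obstacle is that populations choose their routes independently, whereas a neuron splits all its traffic in the same proportions. An equilibrium need not come from any choice of weights.

In this paper, we show that the architectures admitting the correspondence have no simple description. We study its weakest form, in which only the *global* minima must be equilibria, and prove that recognizing it is $\forall\exists\mathbb R$-complete. Thus any statement "for all real $\sigma$ there is a real $\tau$ satisfying these polynomial conditions" can be compiled into an unweighted graph that admits the correspondence exactly when the statement is true. Three outputs suffice, while with two the problem becomes discrete. We then prove a tight gap theorem for how far the network can fall short of the game. Finally, we give an exponential lower bound on the length of descent paths, which limits what the game can say about the speed of training.

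Section 2 discusses earlier work and Section 3 fixes notation. Section 4 presents the results, and Section 5 lists the questions that remain. The longer proofs are given in full in the Appendix.

## 2 Related work

**Loss surfaces of dense and sparse networks.** Unconstrained dense linear networks have benign loss surfaces [11, 12], and their widths determine whether they represent every linear map [20]. Sparse networks can have spurious valleys in the sense of [21], as shown in [13, 15]. Fitting a given matrix with given sparsity patterns is NP-hard [13], and training a network on a given sample is $\exists\mathbb R$-complete [1, 2]. These hardness results use the data to encode the instance. Closer to our question, Le, Riccietti and Gribonval [14] ask whether a sparse architecture has an optimum on *every* sample. They decide its linear version by quantifier elimination and ask for more efficient algorithms. That a benign landscape can coexist with computational hardness is the subject of [8].

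**Complexity over the reals.** Few problems are known to be $\forall\exists\mathbb R$-complete. They include surjectivity of rational maps [3], the Hausdorff distance of semialgebraic sets [10, 17], and variants of area-universality in which some values are prescribed [6]. Their inputs contain polynomials or prescribed numbers. Completeness of plain area-universality, whose input is only a plane graph, is conjectured in [6]. Our input is also only a graph, and our main work is to do without prescribed values.

The geometric view of non-negative factorizations goes back to [4] and underlies the universality theorems of [5, 18]. Our arithmetic is a version of von Staudt's constructions, as used by Mnëv [16]. The PSPACE reduction borrows the clocked machine of [9] and the encoding by words of [23]. Exponentially long improvement sequences are classical for *atomic* congestion games [7], whereas the game here is non-atomic and convex.

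## 3 Background knowledge

**Deep Neural Networks.** An *architecture* is a directed acyclic graph $G$ with $d$ inputs and $C\ge2$ outputs. Inputs have no incoming edges, the outputs are exactly the nodes without outgoing edges, and every input has a path to every output. The *children* of a node are its out-neighbours. A weight configuration $W$ gives each non-output node a probability distribution on its children.

Let $\Delta$ be the probability simplex with corners $e_1,\dots,e_C$. The *position* $p_v\in\Delta$ of a node is defined by
$$p_{\text{output }k}=e_k,\qquad p_v=\sum_{c\text{ child of }v}w_{vc}\,p_c. \tag{1}$$
The positions of the inputs are the columns of a matrix $B(W)$ in the set $\mathcal S=\Delta^d$ of column-stochastic matrices. The linear network computes $x\mapsto B(W)x$. Matrices of the form $B(W)$ are called *realizable*, and they form a compact set.

A *placement* puts the outputs at their corners and every other node in the convex hull of its children. By (1), the placements are exactly the families of positions that arise from weights.

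**Congestion Games.** An *instance* consists of examples $x^1,\dots,x^M\in\mathbb R_+^d$ and coefficients $A_k^j$. For a fixed $\beta\ge2$, put
$$\Phi(B)=\sum_{j,k}A_k^j\,(Bx^j)_k^{\beta},\qquad \mathrm{loss}(W)=\Phi(B(W)).$$
In the game of [22], input $i$ is a population of mass one whose players choose paths to the outputs. A player ending at output $k$ uses each resource $(k,j)$ at rate $x_i^j$, and this resource costs $A_k^j\xi^{\beta-1}$ at load $\xi$. Let $B_{ki}$ be the mass of population $i$ that ends at $k$. We use two properties.

- **P1.** Every $B\in\mathcal S$ arises from an action distribution, whose social cost is $\Phi(B)$. Weights $W$ induce an action distribution with matrix $B(W)$.
- **P2.** An action distribution is a Wardrop equilibrium, meaning that it uses only cheapest paths, if and only if its matrix minimizes $\Phi$ on $\mathcal S$.

For P2, a path from $i$ to $k$ costs $\beta^{-1}\partial\Phi/\partial B_{ki}$, so the equilibrium conditions are the optimality conditions of the convex function $\Phi$. We write $\mathrm{WE}=\min_{\mathcal S}\Phi$. In particular, the game has price of anarchy one on every graph. What depends on the graph is whether the network can attain this value.

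**Complexity classes.** The class $\forall\exists\mathbb R$ consists of the problems reducible in polynomial time to the truth of a universal-existential sentence over the reals. It lies between $\Pi_2^p$ and PSPACE. We use the following results.

- **F1** [17, Section 2.3]. Given an integer polynomial $f$ of degree bounded by an absolute constant, it is $\forall\exists\mathbb R$-complete to decide whether
$$\forall\sigma\in[0,1]^n\ \ \exists\tau\in[0,1]^m:\ f(\sigma,\tau)=0. \tag{2}$$
- **F2** [19]. Deciding $\forall\sigma\exists\tau\,\varphi(\sigma,\tau)$ for a Boolean formula $\varphi$ in conjunctive normal form is $\Pi_2^p$-complete.

## 4 Main contributions

### 4.1 Problem setup

We keep the assumptions of [22], but do not require layers to be fully connected.

- **A1.** The weights leaving each node are non-negative and sum to one. This is the normalization used in the proofs of [22].
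- **A2.** The examples are non-negative.
- **A3.** When the architecture is layered, each hidden layer has at least $C$ nodes.
- **A4.** The loss is $\Phi(B(W))$ with all $A_k^j>0$.

Call $G$ **faithful** if, on every instance, the global minima of the loss are Wardrop equilibria. The appendix of [22] shows that fully connected networks satisfying A3 are faithful. Faithfulness is necessary for any extension of their main theorem to $G$, and for the hypothesis of their Open Problem 1 to hold for this game on all data.

To quantify failure, let $\mathrm{price}(G)$ be the least $R$ such that $\min_W\mathrm{loss}(W)\le R\cdot\mathrm{WE}$ on every instance, or $\infty$ if there is none. Faithful architectures are those of price one.

### 4.2 Analysis of linear DNNs

We first remove the data from the definition.

**Lemma 1.** *An architecture is faithful if and only if every $B\in\mathcal S$ is realizable.*

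*Proof.* Sufficiency follows from P2. Conversely, let $B^*\in\mathcal S$ be positive. Take the $d$ unit vectors as examples, with $A_k^i=(B^*_{ki})^{1-\beta}$. Then $\Phi$ is strictly convex and all its partial derivatives at $B^*$ equal $\beta$. Hence $B^*$ is its only minimizer on $\mathcal S$, and faithfulness makes $B^*$ realizable. Positive matrices are dense in $\mathcal S$ and the realizable set is closed. ∎

Our main result says that this property is as hard as its logical form allows.

**Theorem 1.** *For every fixed $C\ge3$, deciding whether an architecture is faithful is $\forall\exists\mathbb R$-complete. This holds even for layered architectures with four hidden layers satisfying A3.*

*Proof sketch.* For $C=3$, a placement is a configuration of points in a triangle. If we could require two nodes to coincide, projective constructions would express (2). But the only way to restrict a node is to attach an input above it, and Lemma 1 then obliges us to accommodate *every* position of that input.

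We therefore build gadgets with two properties. If the desired constraint holds, the new inputs can be placed anywhere. If it fails, some position of the new inputs exposes the failure. A pigeonhole argument enforces Boolean conditions on corners. Cutting the triangle into three pieces then forces a node to coincide with an input. Finally, two arbitrary nodes are forced to coincide by aligning them with each of three inputs. ∎

Unless $\mathrm P=\mathrm{NP}$, no efficiently checkable condition on widths, cuts or disjoint paths can therefore characterize faithfulness. A characterization anywhere in the polynomial hierarchy would place $\forall\exists\mathbb R$ in that hierarchy. The construction also has an unconditional consequence.

**Corollary 1.** *For $C=3$ and every $n\ge1$, there is an unfaithful architecture with $O(n)$ edges that realizes every $B\in\mathcal S$ whose entries are all at least $2^{-2^n}$.*

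Next we bound the cost of being unfaithful. Call $B\in\mathcal S$ *deterministic* if all its columns are corners.

**Theorem 2.** *If $G$ realizes every deterministic matrix, then $\mathrm{price}(G)\le C^{\beta-1}$. Otherwise $\mathrm{price}(G)=\infty$. The value $C^{\beta-1}$ is attained with one hidden layer of width $C$.*

*Proof.* Let $B$ minimize $\Phi$. Draw a deterministic matrix $Z$ at random, taking its column $i$ to be $e_k$ with probability
$$\frac{B_{ki}^\beta}{\sum_l B_{li}^\beta}\le C^{\beta-1}B_{ki}^\beta .$$
For $x\ge0$, Minkowski's inequality gives
$$\big(\mathbb E\,(Zx)_k^\beta\big)^{1/\beta}\le\sum_i x_i\Pr[Z_{ki}=1]^{1/\beta}\le C^{(\beta-1)/\beta}(Bx)_k .$$
Thus $\mathbb E\,\Phi(Z)\le C^{\beta-1}\mathrm{WE}$, which proves the first claim.

If a deterministic $Z$ is not realizable, take the unit vectors as examples with $A_k^i=1-Z_{ki}+\varepsilon$. Then $\mathrm{WE}\le d\varepsilon$. By compactness, the loss is bounded below by a positive constant independent of $\varepsilon$.

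For tightness, take $C$ hidden nodes joined to all outputs. Join inputs $t_1,\dots,t_C$ to all hidden nodes, and an input $t_0$ to only one. Use the unit vectors as examples. Give $t_0$ coefficient $1$ for each class, and give $t_k$ coefficient $\varepsilon$ for class $k$ and $1/\varepsilon$ for the others. Then $\mathrm{WE}\le C^{1-\beta}+C\varepsilon$.

Placing the hidden nodes at distinct corners, in a suitable order, realizes any deterministic matrix. So the optimal loss is at most $1+C\varepsilon$. Along a convergent sequence of minimizers with $\varepsilon\to0$, each $t_k$ therefore tends to $e_k$. In the limit the hidden nodes occupy all $C$ corners, so $t_0$ is at a corner and its contribution to the loss tends to $1$. ∎

### 4.3 Learning with the classification loss

For classification, [22] uses examples whose coordinates sum to one, with $A_k^j=0$ if $k$ is the label of $x^j$ and $A_k^j=1$ otherwise. We call these *classification instances*. For $C=\beta=2$, their loss is half the squared loss. Properties P1 and P2 still hold, and the notion of faithfulness is unchanged.

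**Lemma 2.** *An architecture is faithful if and only if its global minima are Wardrop equilibria on every classification instance.*

So Theorem 1 applies to classification as well. The next result shows that it needs three classes, unless $\forall\exists\mathbb R=\Pi_2^p$.

**Theorem 3.** *For $C=2$, deciding faithfulness is $\Pi_2^p$-complete. For every fixed $C\ge2$, it is $\Pi_2^p$-hard to distinguish price $1$ from price $\infty$, even with one hidden layer.*

Faithfulness guarantees that equilibrium weights exist, but one also wants to reach them. Call $G$ **trainable** if, on every instance and from every initial $W$, some continuous path with non-increasing loss ends at a Wardrop equilibrium. The architectures below use skip connections.

**Theorem 4.** *Let $C=2$.*

1. *Deciding trainability is PSPACE-hard, even for architectures known to be faithful.*
2. *For every $n\ge2$, there are a trainable architecture with $O(n)$ edges, a classification instance with $O(n)$ examples and $\mathrm{WE}=0$, and weights $W_0$ of loss $1$ with the following property. Every path from $W_0$ to an equilibrium along which the loss stays at most $2$ has $\ell_1$-length $\Omega(2^n)$.*

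*Proof sketch.* One input needs an open route to the first output, and the other inputs prevent certain pairs of nodes from being open together. Training can replace the open route only by a compatible one. We let routes encode configurations of a machine, and let compatibility encode one step of its computation. ∎

The second statement applies to gradient flow for any metric, and to every other continuous descent method. It concerns a specific initialization.

### 4.4 Extension to DNNs with ReLUs

Under A1 and A2, all pre-activations are non-negative, so ReLUs act as the identity and the results above hold unchanged. In the random-gate model used in [22], each path is active with probability $\rho>0$ and the loss is evaluated at the expected output. This multiplies the loss by $\rho^\beta$, which changes neither its minimizers nor its descent paths. The results hold there too, after the same rescaling of costs.

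## 5 Open problems

**Local minima.** Our results concern global minima and descent paths. They do not determine the complexity of the following stronger property.

**Open Problem 1.** *How hard is it to decide whether, on every instance, all local minima in weight space are Wardrop equilibria?*

**Impact of depth.** Theorem 1 uses four hidden layers. For one hidden layer we obtain only $\Pi_2^p$-hardness.

**Open Problem 2.** *What is the least depth at which faithfulness is $\forall\exists\mathbb R$-complete?*

# Appendix

We use the same letter for a node and its position. A *free node* is a hidden node whose children are the outputs, so it can be placed anywhere in $\Delta$. A *register* is a free node that is the only child of some input, so its position is dictated by $B$.

## Proof of Theorem 1

By Lemma 1, faithfulness says that for every $B\in\mathcal S$ there are weights and positions satisfying A1 and (1), with the inputs placed at $B$. This is a universal-existential sentence of polynomial size, which proves membership.

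For hardness we reduce from (2), taking $C=3$ until Step 5. We temporarily allow hidden nodes without parents, and three kinds of constraints on non-input nodes:

- *equalities* $a=b$;
- *pins* $q=w$, where $w$ is a register;
- *clauses* $v_1=e_{k_1}\vee\dots\vee v_r=e_{k_r}$.

A constrained architecture is *universal* if every $B\in\mathcal S$ extends to a placement satisfying the constraints. Such placements form a compact set, so it suffices to consider positive $B$. Without constraints, universal means faithful.

Step 1 encodes (2) using equalities. Steps 2–4 remove the constraints while preserving both universality and its failure. These three steps never give an existing node a new child.

### Step 1: arithmetic with equalities

For free nodes or outputs $m,a,b$, we can require $m\in[a,b]$ by adding a node with children $a,b$ and equating it with $m$.

Write $X=e_1$, $Y=e_2$ and $O=e_3$. The chart $p\mapsto(p_1/p_3,\,p_2/p_3)$ identifies $\Delta\setminus[X,Y]$ with $\mathbb R_+^2$ and preserves segments. It sends $O$ to the origin. For a point $a$ of the chart, the segments $[a,X]$ and $[a,Y]$ become the horizontal and vertical rays from $a$, with their endpoints at infinity.

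Create a register $u$. For positive $B$ it is an interior point, and we rescale the axes so that $u=(1,1)$.

A *number* is a triple of free nodes $D,P,Q$ constrained by
$$D\in[O,u],\quad P\in[O,X],\quad Q\in[O,Y],\quad D\in[P,Y],\quad D\in[Q,X].$$
The solutions are exactly $D=(\lambda,\lambda)$, $P=(\lambda,0)$, $Q=(0,\lambda)$ with $\lambda\in[0,1]$. The constraints $D=O$ and $D=u$ give the constants $0$ and $1$.

Given numbers $\lambda,\mu$, let $\langle\lambda,\mu\rangle$ be a free node required to lie on both $[P_\lambda,Y]$ and $[Q_\mu,X]$. Its only possible position is $(\lambda,\mu)$. Consequently
$$\langle\lambda,\kappa\rangle\in\big[\langle0,\mu\rangle,\langle1,\nu\rangle\big]\iff\kappa=(1-\lambda)\mu+\lambda\nu .$$
This relation gives products (take $\mu=0$) and complements (take $\mu=1$, $\nu=0$). It then gives the constant $1/2$, which is its own complement, and averages (take $\lambda=1/2$).

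Create a number for each variable of (2). Write $f=f_+-f_-$ with non-negative coefficients. Expanding the coefficients in binary makes each of $f_\pm$ a sum of monomials multiplied by powers $2^i$ with $0\le i\le K$. Pad both sums with zeros to the same length $2^r$. Each nonzero term, divided by $2^K$, is a product of variables and halves. A tree of averages thus computes $2^{-K-r}f_\pm$, with all intermediate values in $[0,1]$. Equating the two results imposes $f(\sigma,\tau)=0$ with polynomially many nodes.

Finally, for each universal variable $\sigma_i$, add a register $t_i$ and a free node $z_i$, and require
$$z_i\in[X,Y],\qquad t_i\in[O,z_i],\qquad\langle\sigma_i,1-\sigma_i\rangle\in[O,z_i].$$
If $t_i=(\xi_i,\eta_i)$ is interior, these constraints can be met exactly when
$$\sigma_i=\frac{\xi_i}{\xi_i+\eta_i}. \tag{3}$$

Every positive $B$ therefore encodes some $\sigma\in(0,1)^n$, and every such $\sigma$ is encoded. A placement exists exactly when $f(\sigma,\tau)=0$ for some $\tau\in[0,1]^m$. The set of these $\sigma$ is closed. Hence the constrained architecture is universal if and only if (2) holds.

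### Step 2: replacing equalities by pins and clauses

Add three registers $w_1,w_2,w_3$. For each equality $a=b$ and each $r\in\{1,2,3\}$, add:

- two free nodes, each required by a clause to be at a corner;
- a node $c$ with these two children;
- a node $q$ with children $a,c$ and a node $q'$ with children $b,c$;
- the pins $q=w_r$ and $q'=w_r$.

Then delete the equality. The possible positions of $c$ are exactly the boundary points of $\Delta$. So the gadget says that some boundary point $c$ satisfies $w_r\in[a,c]\cap[b,c]$.

If $a=b$, this holds for every position of $w_r$. Take for $c$ the last point of $\Delta$ on the ray from $a$ through $w_r$, or any boundary point if $w_r=a$. Thus universality passes to the new architecture.

Conversely, suppose the new architecture is universal. Fix the old inputs arbitrarily, and put $w_1,w_2,w_3$ at non-collinear interior points. In each gadget $c\ne w_r$, so both $a$ and $b$ lie on the line through $c$ and $w_r$. If $a\ne b$, the line through $a$ and $b$ would contain all three registers. Hence all the deleted equalities hold.

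### Step 3: replacing pins by clauses

For each pin $q=w$ and each $k\in\{1,2,3\}$, let $i,j$ be the other two indices. Add free nodes $g,g'$, a node $a$ with children $q,g$, a node $b$ with children $w,g$, and an input $t$ with children $a,b,g,g'$. Require at least one of the following three conditions, and delete the pin.

| Condition | Positions then available to $t$ |
|---|---|
| $b=g=e_i$ and $g'=e_j$ | $\mathrm{conv}(q,e_i,e_j)$ |
| $a=g=e_k$ and $g'=e_i$ | $\mathrm{conv}(w,e_k,e_i)$ |
| $a=g=e_k$ and $g'=e_j$ | $\mathrm{conv}(w,e_k,e_j)$ |

By distributivity, the requirement is a conjunction of 27 clauses. Each row can be satisfied because $g$ is a child of both $a$ and $b$. The whole triangle on the right is obtained by taking $a=q$ in the first row and $b=w$ in the others.

If $q=w$, the three triangles cover $\Delta$, so $t$ can be placed anywhere. Thus universality passes to the new architecture.

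Conversely, suppose the new architecture is universal. Fix a positive matrix for the old inputs, so that all registers are interior. For $0<\varepsilon<1$, place each new input at
$$t=(1-\varepsilon)w+\tfrac{\varepsilon}{2}(e_i+e_j).$$
This point is interior to $\mathrm{conv}(w,e_i,e_j)$, so it lies in neither of the last two triangles of the table. Every valid placement therefore has $t\in\mathrm{conv}(q,e_i,e_j)$. Comparing $k$-th coordinates gives $q_k\ge(1-\varepsilon)w_k$, and this holds for all three $k$.

Let $\varepsilon\to0$ along a sequence for which the placements converge. The limit satisfies the old clauses and has $q\ge w$ coordinatewise for every deleted pin. Both vectors sum to one, so $q=w$. Hence the old architecture is universal.

### Step 4: removing clauses

This step works for any $C\ge2$. For a given clause, let $V_k$ be the set of nodes $v$ for which it contains the term $v=e_k$. Add $C-1$ free nodes, called helpers, and inputs $t_1,\dots,t_C$. The children of $t_k$ are the nodes of $V_k$, the helpers, and the outputs other than $k$. Delete the clause.

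Suppose some node of $V_k$ is at $e_k$. Put the helpers at the other $C-1$ corners. Every new input then has a child at every corner and can be placed anywhere.

Conversely, put each $t_k$ at $e_k$. Corners are extreme points, so each $t_k$ has a child at $e_k$. The helpers serve at most $C-1$ values of $k$. For a remaining value, a node of $V_k$ is at $e_k$, and the clause holds.

### Step 5: outputs and layers

Delete the hidden nodes that no input reaches, since they do not affect $B(W)$. Every input has a free descendant and so reaches all three outputs.

For $C>3$, add the missing outputs and join every input to each of them. Mixing the old edges with the new ones shows that faithfulness is preserved. A matrix supported on the old outputs cannot use the new edges, so non-realizable matrices remain non-realizable.

Let the *height* of a node be the length of its longest path to an output. The hidden nodes have height at most $2$ after Step 1, at most $3$ after Step 2, and at most $4$ after Steps 3 and 4. Add one more input joined directly to all outputs. Put the inputs at level $5$ and every other node at the level given by its height. Subdivide the edges that skip levels.

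A node with one child has that child's position, so subdivision does not change the realizable set. The extra input can be placed anywhere, and it contributes $C$ nodes to every hidden layer, which gives A3. The resulting architecture has polynomial size and is faithful if and only if (2) holds. ∎

## Proof of Corollary 1

In Step 1, use one universal variable $\sigma$ and the relations
$$\tau_0=\tfrac12,\qquad\tau_{l+1}=\tau_l^2\quad(0\le l\le n+1),\qquad\sigma\tau'=\tau_{n+2}.$$
They have a solution in $[0,1]$ exactly when $\sigma\ge2^{-2^{n+2}}$. The final architecture is therefore unfaithful, and it has $O(n)$ edges.

Suppose all entries of $B$ are at least $\delta=2^{-2^n}$. In (3), the ratio $\eta/\xi$ equals $t_2u_1/(t_1u_2)$, where the subscripts denote simplex coordinates of the registers $t$ and $u$. This is at most $\delta^{-2}$, so $\sigma\ge\delta^2/2\ge2^{-2^{n+2}}$. The constraints of Step 1 can thus be met. Steps 2–5 extend such a placement for all positions of the added inputs. ∎

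## Proof of Lemma 2

If $G$ is faithful, the claim follows from Lemma 1 and P2. Otherwise some positive $B\in\mathcal S$ is not realizable.

For a positive diagonal matrix $D$, the bijection $p\mapsto Dp/\|Dp\|_1$ of $\Delta$ fixes the corners and preserves convex hulls, and so does its inverse. Apply it to the columns of $B$, with $D=\mathrm{diag}(B\mathbf 1)^{-1}$. We obtain a non-realizable $B^*$ with $B^*\bar x=\mathbf 1/C$, where $\bar x_i=\|DB_{\cdot i}\|_1/C$ defines a positive probability vector.

Choose linearly independent probability vectors $x^1,\dots,x^d$ close to $\bar x$, and set
$$o^j=B^*x^j,\qquad\pi_k^j=1-(C-1)\frac{(o_k^j)^{1-\beta}}{\sum_l(o_l^j)^{1-\beta}}.$$
Each $\pi^j$ sums to one and is close to $\mathbf 1/C$, so it is a probability vector. If $x^j$ has label $k$ with frequency $\pi_k^j$, the objective is proportional to
$$\sum_{j,k}(1-\pi_k^j)(Bx^j)_k^\beta .$$
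This function is strictly convex, and its derivative in $B_{ki}$ at $B^*$ does not depend on $k$. So $B^*$ is its unique minimizer on $\mathcal S$, and its minimum over the compact realizable set is strictly larger. The gap persists for nearby rational frequencies, which are obtained by repeating examples. ∎

## Proof of Theorem 3

**Membership.** For $C=2$, identify $\Delta$ with $[0,1]$. In a placement, each node lies between its lowest and highest child. Hence every non-decreasing map of $[0,1]$ fixing $0$ and $1$ sends placements to placements.

Consider the grid of multiples of $1/(d+1)$. Every $B$ is the image of a grid matrix under such a map. Rounding down shows that a realizable grid matrix has a placement on the grid. So $G$ is faithful if and only if every grid matrix has a grid placement, which is a $\Pi_2^p$ condition.

**Hardness.** Take a sentence as in F2, and first let $C=2$. Create a free node for each variable, reading $e_1$ as true and $e_2$ as false. Impose the clauses of $\varphi$ by Step 4. For each universal variable $\sigma_i$, add a register $w_i$ and an input $s_i$ with children $w_i$ and $\sigma_i$.

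Suppose the sentence is true. For any positions of $w_i$ and $s_i$, there is a corner $\sigma_i$ with $s_i\in[w_i,\sigma_i]$. Complete these corners to a satisfying assignment. The inputs of Step 4 can then be placed anywhere, so the price is $1$.

Suppose instead that some assignment $\sigma^*$ has no satisfying completion. Put $s_i$ at the corner $\sigma_i^*$ and the register $w_i$ at the opposite corner, which forces $\sigma_i=\sigma_i^*$. Put each input $t_k$ of Step 4 at $e_k$, which forces all the clauses. A placement would then give a satisfying completion, by assigning arbitrary truth values to the variables not at corners. So this deterministic matrix is not realizable, and the price is infinite by Theorem 2.

All hidden nodes have height one. Step 5, with the inputs at level $2$, gives one hidden layer and any $C\ge2$. ∎

## Proof of Theorem 4

We again identify $\Delta$ with $[0,1]$, and call the outputs $0$ and $1$.

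**The architecture.** Let $H$ be a layered graph with first layer $\{z,z'\}$. A *route* is a path from its first layer to its last, and we assume that every node lies on a route. A route is *final* if it starts at $z'$. Certain pairs of distinct nodes in a common layer are declared *conflicts*. Let $\Gamma$ be the graph on routes in which two routes are adjacent when their union contains no conflict.

To obtain the architecture $G_H$, join every node of $H$ to output $0$, and join the last layer also to output $1$. Add:

- an input $s$ with children $z,z'$ and output $0$;
- an input $t$ with children $z$ and output $1$;
- for each conflict $\{a,b\}$, an input $t_{ab}$ with children $a,b$ and output $1$.

In any placement, repeatedly following a highest child in $H$ from $s$ gives a route along which the positions are non-decreasing and at least $s$. Write $\mathbf 1_P$ for the placement of $H$ that is $1$ on a route $P$ and $0$ elsewhere. If $P$ is final, then under $\mathbf 1_P$ every input has children at both $0$ and $1$. Thus $G_H$ is faithful.

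**Lemma A.** *If every component of $\Gamma$ contains a final route, then $G_H$ is trainable.*

*Proof.* We first move the nodes of $H$ while keeping the inputs fixed. Positions in $[0,1]$ form a placement exactly when each node outside the last layer is at most its highest child and
$$s\le\max(z,z'),\qquad z\le t,\qquad\min(a,b)\le t_{ab}\ \text{ for all conflicts}.$$

Let $\theta$ be the position of $s$, and let $P$ be a route obtained by following highest children. Move linearly to $\theta\mathbf 1_P$. No position increases, and the positions on $P$ remain non-decreasing and at least $\theta$. Nodes outside $P$ shrink by a common factor, and no node shrinks faster. So the conditions are preserved.

If $P$ is not final, then $z\in P$ and hence $\theta\le t$. Follow a path in $\Gamma$ to a final route. For each step from $Q$ to $Q'$, move linearly from $\theta\mathbf 1_Q$ to $\theta\mathbf 1_{Q\cup Q'}$ and then to $\theta\mathbf 1_{Q'}$. Throughout, every positive node outside the last layer has a child at least as high, and one route is at $\theta$. Also, every conflict has a node at $0$, and $z\le\theta\le t$.

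Once the route is final, raise it from $\theta$ to $1$. The inputs can now move freely, so move $B$ linearly to a minimizer of $\Phi$. By convexity, the loss never increases.

It remains to lift this piecewise linear path to weight space. Cut it into open intervals on which the order of all positions, including ties, is constant. On each interval, let every node use a fixed lowest child and a fixed highest child, or a single child if these are tied. The required weights are bounded rational functions of time, so they extend continuously to the endpoints. The weights inducing a given placement form a convex set. We can therefore join the initial weights and the successive pieces by segments on which the placement is constant. ∎

For the lower bound, let $K=\lceil2\cdot4^\beta\rceil$. Unit vectors, suitably labelled and repeated, give a classification instance with
$$\mathrm{loss}=t^\beta+K\Big((1-s)^\beta+\sum_{\{a,b\}}t_{ab}^\beta\Big),\qquad\mathrm{WE}=0. \tag{4}$$
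Given a non-final route $P_0$, let $W_0$ induce $\mathbf 1_{P_0}$, with $s=t=1$ and all $t_{ab}=0$. Its loss is $1$.

**Lemma B.** *Suppose a path from $W_0$ keeps the loss (4) at most $2$ and ends with loss at most $2^{-\beta}$. Then $P_0$ is connected in $\Gamma$ to a final route. If the path has finite $\ell_1$-length $L$, such a route lies within distance $\lceil3L\rceil$ of $P_0$.*

*Proof.* Along the path, $s\ge3/4$ and every conflict has a node at position at most $1/4$. For each $W$ on the path, choose a route $P(W)$ whose positions are all at least $3/4$. Necessarily $P(W_0)=P_0$. At the endpoint $z\le t\le1/2$, so the chosen route is final.

Changing the weights one node at a time shows that no position changes by more than $\|W-W'\|_1$. If this distance is at most $1/3$, all nodes of $P(W)\cup P(W')$ lie above $1/4$ under $W$. Their union then contains no conflict, so the two routes are equal or adjacent. Both claims follow by cutting the path into pieces of diameter at most $1/3$. ∎

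**Encoding a computation.** Let $F$ be a map on words of length $n$ over bounded alphabets. Suppose the relation $c'=F(c)$ is checked by a deterministic automaton with $O(1)$ states that reads the pairs $(c_l,c'_l)$ in order. Its transitions may depend on $l$. Declare some words, but not all, final according to their first letter.

After $\{z,z'\}$, give $H$ one layer for each $l$. A node of this layer records a phase $r\in\mathbb Z_3$, the letters $c_l,c'_l$, and the state reached. Edges follow the automaton and preserve the phase, and we keep only the nodes on accepting runs. Join $z'$ to the nodes with $l=1$ whose letter $c_1$ is final, and join $z$ to the other nodes with $l=1$. Routes then correspond bijectively to pairs $(r,c)$.

Two distinct nodes in one of these $n$ layers are in conflict, except when their phases are $r$ and $r+1$ and the second letter of the former equals the first letter of the latter. The edges of $\Gamma$ are then exactly
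$$(r,c)\ \sim\ (r+1,F(c)).$$
Each layer has bounded size, so $G_H$ has $O(n)$ edges and (4) has $O(n)$ examples.

**Proof of part 2.** Take $F(c)=c+1\bmod2^n$ on binary words. Call a word final if its most significant bit, written first, is $1$. Every orbit contains a final word, so $G_H$ is trainable by Lemma A. The route $P_0=(0,2^{n-2})$ is at distance at least $2^{n-2}$ from every final route. Lemma B gives $L\ge(2^{n-2}-1)/3$.

**Proof of part 1.** Fix a deterministic linear-bounded machine with a PSPACE-complete language, which exists by padding. Encode its configurations cell by cell, so that one step is a local rule, and extend this rule arbitrarily to invalid strings.

For a given input, a word consists of a flag followed by two parallel tracks. One track is the tape, and the other is a counter with at least as many values as there are tape strings. Flagged words are final. Define $F$ by the first applicable rule:

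1. Leave a flagged word unchanged.
2. If the tape contains the accepting state, set the flag.
3. If the counter is maximal, reset it to zero and restore the initial configuration.
4. Apply the local rule and increment the counter.

All these tests and updates can be checked in one pass with constant memory.

If the machine accepts, every orbit reaches a flagged word, at the latest during the run that follows its first reset. By Lemma A, $G_H$ is trainable.

If it does not accept, the orbit of the initial word is never flagged. Flagged words are fixed, so the set of words whose orbits are never flagged is closed under both images and preimages. The initial route $P_0$ is therefore connected to no final route.

To satisfy A4, add $\varepsilon=2^{-\beta}/M$ to every coefficient of the instance (4), where $M$ is its number of examples. This increases the objective by at most $2^{-\beta}$ everywhere on $\mathcal S$. A non-increasing path from $W_0$ to an equilibrium of the new instance would thus satisfy the hypotheses of Lemma B, which is impossible. Hence $G_H$ is faithful but not trainable. ∎
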